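\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{url,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\textrm{\sc OPT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Deterministic Universally Scalable Algorithm for\\ Energy and Flow Time in Broadcast Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online broadcast scheduling, in which one transmission of a page serves every request that is waiting for it. A constant competitive ratio for total flow time requires extra speed, and speed $1+\eps$ is known to suffice. The known deterministic algorithms with this guarantee must be told $\eps$. Moseley asked whether this can be avoided. For the closely related problem of non-clairvoyant scheduling with speed-up curves, Edmonds showed that deterministic algorithms cannot avoid it.

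We show that in broadcast scheduling they can. We give one deterministic algorithm that is $(1+\eps)$-speed $O(\frac{1}{\eps^2}\log^2\frac{2}{\eps})$-competitive for all $0<\eps\le1$ simultaneously. The result holds for flow time plus energy under an arbitrary convex power function, and in particular for flow time at a fixed speed. Pages may have arbitrary known sizes, and transmissions may be preempted. For unit sized pages at a fixed speed, no preemption is needed. The ratio also improves on the $O(1/\eps^3)$ bound of the earlier deterministic algorithms that are given $\eps$.
\end{abstract}

\section{Introduction}

A wireless server stores pages of information, and clients ask for these pages over time. Since all clients listen to the same channel, one transmission can satisfy many requests. The server therefore has a reason to hold a page back: more requests for it may arrive. If its speed is adjustable, it also has a reason to transmit slowly, since this saves energy. Both choices keep clients waiting. The \emph{flow time} of a request is the time from its arrival until it is satisfied. We consider the objective $G=F+E$, where $F$ is the total flow time and $E$ is the energy used. Transmitting at speed $s$ takes power $P(s)$, for a convex function $P$. When $P$ is $0$ up to speed $1$ and infinite beyond it, this is the classical problem of minimizing total flow time in broadcast scheduling.

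No online algorithm is $O(1)$-competitive even in that case \cite{KPV00,BCKN05}, so the problem is studied with resource augmentation \cite{KP00,GKP10}. An algorithm is $(1+\eps)$-speed $c$-competitive if its cost is at most $c$ times that of any schedule on a transmitter that is slower by a factor $1+\eps$ at each power level. Two kinds of guarantee should be distinguished. A \emph{scalable family} contains, for each $\eps>0$, an algorithm that is $(1+\eps)$-speed $c(\eps)$-competitive. A \emph{universally scalable} algorithm is a single algorithm that has this property for every $\eps>0$. It knows its own transmitter, and nothing about the transmitter it is compared with.

The distinction matters because $\eps$ is not a property of the server. It describes how much capacity the future requests will leave to spare, which the designer of an online system does not know. Nevertheless, the scalable broadcast algorithms of Im and Moseley \cite{IM10}, of Bansal, Krishnaswamy and Nagarajan \cite{BKN10}, and of Moseley \cite{Mos10} all take $\eps$ as a parameter. The last of these papers introduced energy into the broadcast model, and it closes by asking for an algorithm that is independent of $\eps$ or a proof that there is none.

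There was a reason to expect a negative answer. The algorithms of \cite{BKN10,Mos10} are derived from LAPS \cite{EP09}, a non-clairvoyant algorithm for jobs with speed-up curves. In that model Edmonds showed that no deterministic non-clairvoyant algorithm is universally scalable \cite{Edm10}.

\medskip
\noindent{\bf Results:} We answer the question positively, with a deterministic algorithm.

\begin{theorem}\label{thm:main}
Consider preemptive broadcast scheduling with arbitrary known page sizes and a convex power function, as defined in Section~\ref{sec:prelim}. There is a deterministic online algorithm, whose definition does not involve $\eps$, that is $(1+\eps)$-speed $O(\frac{1}{\eps^2}\log^2\frac2\eps)$-competitive for total flow time plus energy for every $0<\eps\le1$. The hidden constant is absolute.
\end{theorem}

The algorithm delivers each page to each client in order, from beginning to end. The guarantee holds even against an adversary that does not have to. Integer weights are covered by repeating requests. We also obtain the result in the most studied version of the problem.

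\begin{corollary}\label{cor:slot}
Suppose that pages have unit size and the server broadcasts one whole page in each time slot. There is a deterministic online algorithm, independent of $\eps$, that is $(1+\eps)$-speed $O(\frac{1}{\eps^2}\log^2\frac2\eps)$-competitive for total flow time for every $0<\eps\le1$.
\end{corollary}

To our knowledge, no deterministic universally scalable algorithm was known even in this special case, with any dependence of the ratio on $\eps$.

\medskip
\noindent{\bf Relation to Previous Work:} Our algorithm does not use LAPS, and it does not round a fractional schedule. It collects the requests for a page into a group and assigns the group a price, which estimates how much transmitting it would add to the cost of the schedule. Once the waiting time of the group reaches a fraction $\theta$ of this cost, the group becomes an ordinary job.

If $\theta$ is a small multiple of $\eps$, a potential function argument shows that this rule is scalable. As $\eps$ is unknown, the algorithm sweeps $\theta$ through a range of values each time its flow time doubles. The danger is that time spent at a wrong value leaves a backlog that the right value cannot clear. Our main lemma shows that a value that is too large does no such damage. It bounds the cost of clearing the backlog in terms of the adversary's cost \emph{without any speed advantage}, although no such bound is possible for the cost already incurred. A value that is too small can create a large backlog, but the algorithm sees this happen and raises $\theta$. This step uses the page sizes, so unlike the algorithm of \cite{Mos10}, ours is clairvoyant.

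Several ingredients are standard. Waiting until the accumulated delay matches a price is the rule for TCP acknowledgment of Dooly, Goldman and Scott \cite{DGS01}. Scheduling by highest residual density, and pricing a job by its effect on the remaining schedule, appear in \cite{AGK12}. Using power comparable to the number of waiting requests follows \cite{AF07,BCP09}, and our cost per unit of work is a form of the convex duality used in \cite{DH14}. As in \cite{BKN10,Mos10}, our potential function grows when the adversary transmits a page that the algorithm still owes.

\medskip
\noindent{\bf Previous Work on Flow Time in Broadcast Scheduling:} With $n$ pages and no extra speed, the competitive ratio is $\Omega(n)$ for deterministic algorithms \cite{KPV00} and $\Omega(\sqrt n)$ for randomized ones \cite{BCKN05}. Edmonds and Pruhs gave a $(4+\eps)$-speed $O(1)$-competitive algorithm \cite{EP03}. They also analyzed Longest-Wait-First \cite{EP05}, for which speed $3.4+\eps$ was later shown to be enough \cite{CIM09}. The first scalable family, for unit sized pages, is due to Im and Moseley \cite{IM10}. Bansal, Krishnaswamy and Nagarajan \cite{BKN10} gave a deterministic family with ratio $O(1/\eps^3)$ for arbitrary sizes, and a randomized family with ratio $O(1/\eps^2)$ for unit sizes. When every request is for a different page, universally scalable algorithms have long been known \cite{KP00,BLMP06}.

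\medskip
\noindent{\bf Previous Work on Speed Scaling:} Albers and Fujiwara \cite{AF07} introduced the online problem of minimizing flow time plus energy. Bansal, Chan and Pruhs \cite{BCP09} treated arbitrary power functions, and Gupta, Krishnaswamy and Pruhs \cite{GKP10} introduced the form of resource augmentation used here. For broadcast scheduling, Moseley \cite{Mos10} gave a scalable family with ratio $O(1/\eps^3)$.

\section{Preliminaries}\label{sec:prelim}

Page $p$ has a size $\sigma_p>0$, known to the server. Finitely many requests arrive online. The server may begin a copy of a page at any time, interrupt it, and later continue it from the same point. Several copies of one page may be in progress, as in \cite{BKN10,Mos10}. A request is satisfied once a copy of its page that was begun at or after its arrival has been finished.

The power function of the algorithm is $P:[0,\infty)\to[0,\infty]$. We assume that $P$ is convex and lower semicontinuous, that $P(0)=0$, that $P$ is finite at some positive speed, and that $P$ is not identically zero. Infinite values express a maximum speed. Define
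\[
h_0(y)=\inf_{s>0}\frac{y+P(s)}{s},\qquad h(y)=\min\{h_0(y),\,y\,h_0(1)\},\qquad q(y)=\frac{y}{h(y)},
\]
with $q(0)=0$. For $y\ge1$, $h(y)$ is the least cost of one unit of work while $y$ requests wait. At a fixed unit speed, $h(y)=y$ and $q(y)=1$ for $y>0$. The reader may wish to keep this case in mind.

\begin{proposition}\label{prop:h}
The function $h$ is concave, nondecreasing and Lipschitz, with $h(0)=0$ and $h(y)>0$ for $y>0$. Moreover:
\begin{itemize}
\item $h$ is subadditive, $h(cy)\le c\,h(y)$ for $c\ge1$, and $q$ is nondecreasing;
\item $s\,h(y)\le y+P(s)$ for all $s,y\ge0$;
\item $P(q(y))\le y$ for all $y\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
The function $h_0$ is a finite infimum of nondecreasing affine functions, so it is concave and nondecreasing. It is positive for $y>0$ because $P(s)/s$ is nondecreasing and eventually positive. By concavity $h$ is linear on $[0,1]$ and equals $h_0$ on $[1,\infty)$. This gives the first sentence, and the first item follows from it. The second item holds because $h\le h_0$. For $y\ge1$, $q(y)$ is the supremum of $ys/(y+P(s))$ over the speeds $s$ of finite power. By convexity, the power at speed $ys/(y+P(s))$ is at most $yP(s)/(y+P(s))\le y$. Lower semicontinuity gives the last item.
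\end{proof}

We write $h'$ for the right derivative of $h$. For a function $f\ge0$ on $(0,\infty)$, let $\overline f(\rho)=\frac1\rho\int_0^\rho f$. If $f$ is nonincreasing, then $f(\rho)\le\overline f(\rho)$ and $f(\rho/4)\le4\overline f(\rho)$.

\begin{proposition}\label{prop:hardy}
If $\omega\ge0$ is bounded and nonincreasing, then $\int_0^\infty\overline f^{\,2}\omega\le4\int_0^\infty f^2\omega$.
\end{proposition}
\begin{proof}
Hardy's inequality \cite{HLP} states that $\int_0^a\overline f^{\,2}\le4\int_0^af^2$ for $0<a\le\infty$. Apply it to the interval $\{\rho:\omega(\rho)>z\}$ and integrate over $z>0$.
\end{proof}

\subsection{The Fractional Adversary}

For the analysis, fix $0<\eps\le1$ and any schedule $\opt$ of finite cost on the slower transmitter. We allow $\opt$ to be \emph{fractional}: a request for $p$ is satisfied as soon as any $\sigma_p$ units of $p$ have been sent after its arrival. Let $v_p^*(t)$ be the rate at which $\opt$ sends $p$, and let $v^*(t)=\sum_pv^*_p(t)$. Its power is $P^*(t)=P((1+\eps)v^*(t))$. Let $F^*$ and $E^*$ be its flow time and energy, and let $G^*=F^*+E^*$. By Proposition~\ref{prop:h},
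\begin{equation}\label{eq:opt}
(1+\eps)\,v^*(t)\,h(y)\le y+P^*(t)\qquad\text{for all } y\ge0 .
\end{equation}

\subsection{The Algorithm}

The algorithm partitions the requests into \emph{groups}. All requests of a group $g$ are for the same page, whose size we denote by $\sigma_g$. A group is first \emph{open} and later \emph{closed}. Each page has at most one open group. An arriving request joins it, or starts it if there is none. A closed group receives its own copy of the page and leaves the system when that copy is finished. We count its requests as unsatisfied until then, which can only overestimate the cost.

Quantities at time $t$ refer to the state after all arrivals at $t$. A group that is closed at time $t$ counts as open at $t$ and as closed afterwards.

The \emph{weight} $w_g(t)$ of a group is its number of requests. Let $r_g(t)$ be the amount of its copy that remains to be sent, so $r_g=\sigma_g$ while $g$ is open. Its \emph{density} is $\rho_g(t)=w_g(t)/r_g(t)$. Let $W_o(t)$ and $W_c(t)$ be the total weights of the open and the closed groups. Put $W=W_o+W_c$, and let $F(t)$ be the integral of $W$ up to time $t$. With sums over all groups in the system, define
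\[
\phi_t(\rho)=\sum_g\min\{w_g(t),\,\rho\,r_g(t)\},\qquad
\pi_g(t)=h\big(\phi_t(\rho_g(t))\big),\qquad
R(t)=\sum_gr_g(t)\,\pi_g(t).
\]
We call $\pi_g$ the \emph{price} of $g$ and $R$ the \emph{backlog}. The backlog estimates the cost of finishing all present groups if nothing else arrives. Note that
\begin{equation}\label{eq:price}
h(w_g(t))\le\pi_g(t)\le h(W(t)).
\end{equation}

Let $a_1\le a_2\le\cdots$ be the arrival times of the requests of an open group. For $k=1,2,4,\dots$, the group is in \emph{stage} $k$ while $k\le w_g<2k$. Stage $k$ begins at time $a_k$. Let $b_k=a_{\lceil k/2\rceil}$. This is the beginning of the previous stage, or of the group if $k=1$. From time $b_k$ on, the weight of the group is at least $k/2$.

The algorithm consists of three rules. Let $\theta_0=10^{-5}$.

\begin{enumerate}
\item {\bf Transmitting.} Work on a closed group of highest density, at speed $q(W_c(t))$.
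\item {\bf Closing.} Close an open group $g$ at the first time $t$ at which, for its current stage $k$,
\[
k\,(t-a_k)\ \ge\ \sigma_g\inf_{b_k\le u\le t}\theta(u)\,\pi_g(u).
\]
\item {\bf Choosing $\theta$.} Let $d(t)$ be the distance from $\log_2F(t)$ to the nearest integer. Set $\theta(t)=\theta_02^{-\ell(t)}$, where $\ell(t)$ is the largest real $\ell\ge0$ such that
\[
\ell\,d(t)\le1\qquad\text{and}\qquad \ell^2\,2^{\ell}\,R(t)\le F(t).
\]
If $F(t)=0$, take $\ell(t)=0$.
\end{enumerate}

The value $\theta(t)$ is defined, and needed, only when $W(t)>0$. All statements about $\theta$ and $\ell$ refer to such times.

While $g$ is open, $R\ge\sigma_gh(1)$. So $\theta\pi_g$ is continuous between arrivals, and is bounded away from zero on bounded time intervals. Hence closing times are well defined. Since $\theta\le\theta_0$, every group is eventually closed and finished, and the total flow time $F$ is finite. The density of the group being transmitted increases, so it is interrupted only when another group closes. By Proposition~\ref{prop:h} the power used is at most $W_c(t)$. Thus $G\le2F$, and it is enough to bound $F$.

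We record one consequence of the closing rule. If $g$ is in stage $k$ throughout $[a_k,e)$, then the closing condition fails at every time in this interval. Letting $t$ tend to $e$ gives
\begin{equation}\label{eq:wait}
k\,(e-a_k)\le\sigma_g\,\theta(u)\,\pi_g(u)\qquad\text{for every }u\in[b_k,e).
\end{equation}

\section{Analysis}

Consider a group $g$ that closes at time $c_g$ in stage $k$. Its \emph{window} is $I_g=[b_k,c_g]$. The windows of different groups of one page are disjoint. Let $\hat w_g$ be the weight of $g$ when it closes, and let $\hat\rho_g=\hat w_g/\sigma_g$. Since $\hat w_g<2k$,
\begin{equation}\label{eq:four}
\hat w_g\le4w_g(t)\quad\text{and}\quad\hat\rho_g\le4\rho_g(t)\qquad\text{for all }t\in I_g.
\end{equation}

Call $g$ \emph{matched} if $\opt$ sends at least $\sigma_g$ units of its page during $I_g$, and \emph{unmatched} otherwise. For each unmatched group, fix a time $u_g\in I_g$ at which $\theta\pi_g$ is at most twice its infimum over $I_g$. For $t\in I_g$ we define an amount $x_g(t)$ as follows.
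\begin{itemize}
\item If $g$ is matched, $x_g(t)$ is the amount of its page that $\opt$ has sent in $I_g$ up to time $t$, capped at $\sigma_g$.
\item If $g$ is unmatched, $x_g(t)$ is $0$ for $t<u_g$ and $\sigma_g$ for $t\ge u_g$.
\end{itemize}
In both cases $x_g(c_g)=\sigma_g$. The amounts of the matched groups grow at a total rate of at most $v^*(t)$. The unmatched groups are extra work, which we measure by
\[
U(t,t')=\sum_{g\text{ unmatched},\ t<u_g\le t'}\sigma_g\,\pi_g(u_g).
\]

\begin{lemma}\label{lem:unmatched}
$\sum_{g\text{ unmatched}}\theta(u_g)\,\sigma_g\,\pi_g(u_g)\le4F^*$.
\end{lemma}
\begin{proof}
Let an unmatched group $g$ close in stage $k$. Its requests numbered $\lceil k/2\rceil,\dots,k$ arrive in $[b_k,a_k]$, and $\opt$ has satisfied none of them by time $c_g$. Their total flow time in $\opt$ is at least $\frac k2(c_g-a_k)$. By the closing rule and the choice of $u_g$, this is at least $\frac14\theta(u_g)\sigma_g\pi_g(u_g)$. Different groups contain different requests.
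\end{proof}

The theorem rests on two further lemmas. The first bounds the backlog, and its proof does not use the speed advantage.

\begin{lemma}\label{lem:backlog}
There is an absolute constant $C\ge1$ such that, for all $t_0\le t_1$,
\[
R(t_1)\le C\big(R(t_0)+U(t_0,t_1)+G^*\big).
\]
\end{lemma}

The second bounds the flow time accumulated while $\theta$ is small compared with $\eps$.

\begin{lemma}\label{lem:drain}
If $\theta\le\eps/144$ throughout $[t_1,t_2]$, then
\[
\eps\big(F(t_2)-F(t_1)\big)\le144\big(R(t_1)+U(t_1,t_2)+G^*\big).
\]
\end{lemma}

We prove them in Sections~\ref{sec:backlog} and~\ref{sec:potential}, and combine them in Section~\ref{sec:sweep}.

\subsection{Bounding the Backlog}\label{sec:backlog}

Fix $t_0\le t_1$. Let $V_t(\rho)$ be the total remaining size of the groups with density at least $\rho$ at time $t$. Write $V_t=V^o_t+V^c_t$ for its open and closed parts. Then $\phi_t(\rho)=\int_0^\rho V_t$, and so
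\[
R(t)=\sum_gr_g\int_0^{\rho_g}V_t(\rho)\,h'(\phi_t(\rho))\dd\rho=\int_0^\infty V_t(\rho)^2\,h'(\phi_t(\rho))\dd\rho .
\]
For each density we consider the worst time in the interval. Define
\[
M(\rho)=\sup_{t_0\le t\le t_1}V_t(\rho),\qquad Y(\rho)=\int_0^\rho M,\qquad H(\rho)=h(Y(\rho)),\qquad\omega(\rho)=h'(Y(\rho)).
\]
We may assume that $M$ is not identically zero. The functions $M$ and $\omega$ are nonincreasing, and $H(\rho)=\int_0^\rho M\omega$. Hence $H(\rho)/\rho$ is nonincreasing. Also $\phi_t\le Y$ for all $t\in[t_0,t_1]$.

Let $\ip{f_1}{f_2}=\int_0^\infty f_1f_2\,\omega$, with norm $\norm{\cdot}$. Proposition~\ref{prop:hardy} says that $\norm{\overline f}\le2\norm f$. The norm $\norm M$ is finite, since $M$ and $\omega$ are bounded and $\rho M(\rho)$ is at most the number of requests. From $\phi_t\le Y$ we obtain
\begin{equation}\label{eq:ends}
\norm{V_{t_0}}^2\le R(t_0),\qquad R(t_1)\le\sum_gr_g(t_1)\,H(\rho_g(t_1))=\ip{V_{t_1}}{M}\le\norm M^2 .
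\end{equation}
So our task is to bound $\norm M$. We first treat the initial groups and the open groups. Let
\[
N(\rho)=\max\Big\{V_{t_0}(\rho),\ \sup_{t_0\le t\le t_1}V^o_t(\rho)\Big\}.
\]
This function is nonincreasing, and $N\le M$.

\begin{claim}\label{clm:open}
$\norm N^2\le8\sqrt{R(t_0)}\,\norm M+28\theta_0\norm M^2+2E^*+4F^*/\theta_0$.
\end{claim}
\begin{proof}
Let $\delta(\rho)=\theta_0H(\rho)/\rho$, a nonincreasing function. We begin with two quantities that can be charged to $\opt$.

Call stage $k$ of a group $g$ \emph{late} if each request of $g$ with number in $(k/2,k]$ has flow time more than $\delta(2k/\sigma_g)$ in $\opt$. These requests then have total flow time at least $\frac14\theta_0\sigma_gH(2k/\sigma_g)$ in $\opt$, and different stages use different requests. Let $L(\rho)$ be the sum of $\sigma_g$ over all late stages with $2k/\sigma_g\ge\rho$. Then
\[
\ip LM=\sum_{\text{late stages}}\sigma_g\,H(2k/\sigma_g)\le4F^*/\theta_0 .
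\]

Let $Z(\rho)$ be the total work that $\opt$ does at times when $v^*(t)>2q(Y(\rho))$. At such a time, (\ref{eq:opt}) gives $v^*H(\rho)\le Y(\rho)+P^*\le\frac12v^*H(\rho)+P^*$, so $H(\rho)\le2P^*/v^*$. For a fixed time, the integral of $M\omega=H'$ over the densities with this property is therefore at most $2P^*/v^*$. It follows that $\ip ZM\le2E^*$.

Now fix $\rho$ and $t\in[t_0,t_1]$. Consider a group $g$ that is open at time $t$, in stage $k$, with $\rho_g(t)\ge\rho$. There are three cases.

\emph{Case 1: $b_k\le t_0$.} At time $t_0$ the group was open and had density at least $\rho/4$. These groups have total size at most $V_{t_0}(\rho/4)\le4\overline{V_{t_0}}(\rho)$.

\emph{Case 2: the stage is late.} Since $2k/\sigma_g>\rho_g(t)\ge\rho$, these groups have total size at most $L(\rho)$.

\emph{Case 3: $b_k>t_0$ and the stage is not late.} Throughout $[b_k,t]$ the price of $g$ is at most $H(\rho_g(t))$. Apply (\ref{eq:wait}) to the current stage and, if $k\ge2$, to the previous one. This gives
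\[
t-b_k\le\frac{3\theta_0\sigma_gH(\rho_g(t))}{k}\le6\delta(\rho_g(t))\le6\delta(\rho).
\]
Some request of $g$ that arrived in $[b_k,t]$ has flow time at most $\delta(2k/\sigma_g)\le\delta(\rho)$ in $\opt$. So $\opt$ sends $\sigma_g$ units of the page during $[t-6\delta(\rho),\,t+\delta(\rho)]$. Open groups belong to different pages. Their total size in this case is thus at most the work of $\opt$ in that interval, which is at most
\[
14\,\delta(\rho)\,q(Y(\rho))+Z(\rho)=14\theta_0\overline M(\rho)+Z(\rho).
\]

Since also $V_{t_0}\le4\overline{V_{t_0}}$, we have shown that $N\le4\overline{V_{t_0}}+14\theta_0\overline M+Z+L$. The claim follows from $\norm N^2\le\ip NM$, the Cauchy--Schwarz inequality, Proposition~\ref{prop:hardy} and (\ref{eq:ends}).
\end{proof}

Next we treat the closed groups. While there are closed groups of density at least $\rho$, the algorithm gives them all of its speed. So they can pile up far beyond $N$ only through unmatched groups, or because $\opt$ is running faster than the algorithm.

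\begin{claim}\label{clm:closed}
$\norm M^2\le1600\norm N^2+160\,U(t_0,t_1)+40E^*$.
\end{claim}
\begin{proof}
Let $T(\rho)=\{t\in(t_0,t_1]:V^c_t(\rho)\ge M(\rho)/4\}$, and define
\[
X(\rho)=\sum_{\substack{g\text{ unmatched}\\ u_g\in T(\rho),\ \hat\rho_g\ge\rho}}\sigma_g\ +\ \int_{T(\rho)}\big(v^*(t)-q(W_c(t))\big)^+\dd t .
\]
We first show that
\begin{equation}\label{eq:pointwise}
M(\rho)\le20\overline N(\rho)+5X(\rho)\qquad\text{for all }\rho>0 .
\end{equation}
Fix $\rho$, abbreviate $m=M(\rho)$ and $\nu=\overline N(\rho)$, and assume that $m>20\nu$. For $t\in[t_0,t_1]$ let
\[
S_t=V^c_t(\rho)+\sum_{g:\ t\in I_g,\ \hat\rho_g\ge\rho}x_g(t).
\]
By (\ref{eq:four}), the sum is at most $V^o_t(\rho/4)\le4\nu$. Therefore
\[
V_t(\rho)-\nu\le S_t\le V^c_t(\rho)+4\nu .
\]

The value of $S$ does not change when a group closes. It is right-continuous, and it has only two kinds of jumps, both upward. The first is a jump of $\sigma_g$ at time $u_g$, for an unmatched group with $\hat\rho_g\ge\rho$. The second, which we call a \emph{promotion}, occurs when the density of the group $g$ being transmitted rises to $\rho$. Its size is $\hat w_g/\rho$, and $V^c(\rho)=0$ just before it.

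A promotion after time $t_0$ has size at most $\nu$. To see this, let $r$ and $\rho'<\rho$ be the remaining size and density of $g$ at time $\max\{t_0,c_g\}$. At that time $g$ is either an initial group or an open group. So $N\ge r$ on $(0,\rho']$, and $\hat w_g=\rho'r\le\int_0^\rho N=\rho\nu$.

We have $S_{t_0}\le5\nu<m/4$. By the definition of $m$, there is a time $t'\le t_1$ with $S_{t'}>3m/4$. Let $t''=\sup\{t\in[t_0,t']:S_t\le m/2\}$. Then $t''>t_0$, the left limit of $S$ at $t''$ is at most $m/2$, and $S\ge m/2$ on $[t'',t']$. On this interval $V^c_t(\rho)\ge m/2-4\nu\ge m/4$. Hence $[t'',t']\subseteq T(\rho)$, the algorithm reduces $S$ at rate $q(W_c)$ throughout the interval, and a promotion can occur only at $t''$. The matched groups increase $S$ at rate at most $v^*$. Adding up the changes of $S$ gives $m/4\le\nu+X(\rho)$. As $\nu<m/20$, we get $m\le5X(\rho)$, which proves (\ref{eq:pointwise}).

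It remains to bound $\ip XM$. Let $\phi^c_t(\rho)=\int_0^\rho V^c_t$. This is at most $\phi_t(\rho)\le Y(\rho)$, and it is also at most $W_c(t)$. If $t\in T(\rho)$, then $M(\rho)\omega(\rho)\le4V^c_t(\rho)h'(\phi^c_t(\rho))$. So for each fixed $t$ and each $\rho_1$,
\[
\int_{\{\rho\le\rho_1:\ t\in T(\rho)\}}M\omega\ \le\ 4h(\phi^c_t(\rho_1)).
\]
An unmatched group with $u_g\in(t_0,t_1]$ therefore contributes at most $4\sigma_gh(\phi_{u_g}(\hat\rho_g))$ to $\ip XM$. By (\ref{eq:four}) and the concavity of $\phi_{u_g}$ and $h$, this is at most $16\sigma_g\pi_g(u_g)$. The integral term contributes at most $4\int(v^*-q(W_c))^+h(W_c)\dd t$, which is at most $4E^*$ by (\ref{eq:opt}).

Now (\ref{eq:pointwise}) and Proposition~\ref{prop:hardy} give
\[
\norm M^2\le40\norm N\norm M+80\,U(t_0,t_1)+20E^* .
\]
The claim follows because $40\norm N\norm M\le\frac12\norm M^2+800\norm N^2$.
\end{proof}

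\begin{proof}[Proof of Lemma~\ref{lem:backlog}]
Substitute Claim~\ref{clm:open} into Claim~\ref{clm:closed}. Since $1600\cdot28\,\theta_0<\frac12$,
\[
\tfrac12\norm M^2\le12800\sqrt{R(t_0)}\,\norm M+160\,U(t_0,t_1)+O(G^*).
\]
The first term on the right is at most $\frac14\norm M^2+12800^2R(t_0)$. The lemma now follows from (\ref{eq:ends}).
\end{proof}

\subsection{The Potential Function}\label{sec:potential}

We now prove Lemma~\ref{lem:drain}. Assume that $\theta\le\bar\theta:=\eps/144$ on $[t_1,t_2]$. Let $F_o$ and $F_c$ be the integrals of $W_o$ and $W_c$ over this interval, and let $\Delta=F_o+F_c=F(t_2)-F(t_1)$. We start by showing that little of this flow time is spent in open groups.

\begin{claim}\label{clm:gate}
$F_o\le4\bar\theta\big(R(t_1)+\Delta+E^*\big)+4F^*$.
\end{claim}
\begin{proof}
Consider a stage $k$ of a group $g$ for page $p$ that overlaps $[t_1,t_2]$ in an interval of positive length. Let $e$ be the right end of the overlap, and let $J=[b_k,e)$. The stage contributes at most $2k(e-a_k)$ to $F_o$. For a fixed page, each time lies in at most two of the intervals $J$.

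If $t_1\in J$, the contribution is at most $2\bar\theta\sigma_g\pi_g(t_1)$ by (\ref{eq:wait}). These stages contribute at most $4\bar\theta R(t_1)$ in total.

Suppose that $J$ begins after $t_1$ and that $\opt$ sends at least $\sigma_g$ units of $p$ during $J$. By (\ref{eq:wait}) and (\ref{eq:price}), the contribution is at most $2\bar\theta\int_Jv^*_p\,h(W)\dd t$. By (\ref{eq:opt}), these stages contribute at most $4\bar\theta(\Delta+E^*)$ in total.

In the remaining case, the requests of $g$ numbered $\lceil k/2\rceil,\dots,k$ are unsatisfied in $\opt$ throughout $[a_k,e)$. The contribution is then at most four times the flow time that $\opt$ accumulates for page $p$ during $[a_k,e)$. The stages of one page are disjoint in time, so the total is at most $4F^*$.
\end{proof}

To bound $F_c$ we use a potential function. An \emph{item} has a weight $w>0$, a size $r\ge0$ and a density $w/r$, which is infinite if $r=0$. Given finitely many items in some order, place them on consecutive intervals of the half-line, starting at $0$, with lengths equal to their weights. Charge each item its size times the mean of $h$ over its interval. The \emph{value} of the collection is the least total charge over all orders.

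Since $h$ is nondecreasing, the rearrangement inequality shows that every order by nondecreasing density attains the value. In particular, items of size $0$ come last and do not affect it. For fixed weights, the value is a minimum of finitely many nondecreasing linear functions of the sizes.

\begin{claim}\label{clm:insert}
Adding an item of weight $w$, size $r>0$ and density $\rho$ increases the value by at most $r\,h\big(\sum_i\min\{w_i,\rho r_i\}\big)$, where the sum is over all items including the new one.
\end{claim}
\begin{proof}
Let $y$ be this sum over the old items, so the full sum is $y+w$. Order the old items by density. Let $y_0$ be the weight of those with density less than $\rho$, and insert the new item right after them. It is charged $\frac1\rho\int_{y_0}^{y_0+w}h$.

The later items have total size $(y-y_0)/\rho$, and each moves to the right by $w$. Spread the size of each one uniformly over its old interval. As their densities are at least $\rho$, the point preceded by $x$ units of their size lies at position at least $y_0+\rho x$. The function $h(z+w)-h(z)$ is nonincreasing in $z$. So their charge grows by at most $\frac1\rho\int_{y_0}^y(h(z+w)-h(z))\dd z$. The two terms add up to $\frac1\rho\int_y^{y+w}h\le r\,h(y+w)$.
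\end{proof}

The potential $\Phi(t)$ is the value of the following collection. Each closed group $g$ gives an item of weight $w_g(t)$ and size $r_g(t)$. Each open group $g$ with $t\in I_g$ gives an item of weight $\hat w_g$ and size $x_g(t)$.

By (\ref{eq:four}), the item of a group has at most four times the group's current weight, and at most its remaining size. Hence for every group $g$ in the system,
\begin{equation}\label{eq:items}
h\Big(\sum_{\text{items }i}\min\{w_i,\rho r_i\}\Big)\le h\big(4\phi_t(\rho_g(t))\big)\le4\pi_g(t)\qquad\text{whenever }\rho\le4\rho_g(t).
\end{equation}
This remains true if the size of each item is raised to the remaining size of its group.

\begin{proof}[Proof of Lemma~\ref{lem:drain}]
Write $R=R(t_1)$ and $U=U(t_1,t_2)$. We follow $\Phi$ over $[t_1,t_2]$.

\smallskip\noindent{\bf Boundary values.} Clearly $\Phi(t_2)\ge0$. At time $t_1$, raise the size of each item to the remaining size of its group, and order the items by density. The item of $g$ now has some density $\rho\le4\rho_g$, and its interval ends no later than $\sum_i\min\{w_i,\rho r_i\}$. By (\ref{eq:items}) it is charged at most $4r_g\pi_g$. So $\Phi(t_1)\le4R$.

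\smallskip\noindent{\bf Discrete changes.} The start of a window adds an item of size $0$, and the end of a transmission removes one. Closing a group leaves its item unchanged, because $x_g(c_g)=\sigma_g$. None of these events changes $\Phi$. At time $u_g$, the item of an unmatched group grows from size $0$ to $\sigma_g$. By Claim~\ref{clm:insert} and (\ref{eq:items}), this increases $\Phi$ by at most $4\sigma_g\pi_g(u_g)$. The total increase during $(t_1,t_2]$ is at most $4U$.

\smallskip\noindent{\bf Continuous changes.} Between these events $\Phi$ is absolutely continuous. At almost every time, its derivative is at most that of the total charge under any fixed order that is optimal at that time. Choose an order by density in which the group $g$ being transmitted comes after all other closed groups. The mean of $h$ over its interval is at least $h(W_c-w_g)\ge h(W_c)-h(w_g)$. So the algorithm decreases the charge at rate at least $W_c-q(W_c)h(w_g)$. The items have total weight at most $W_c+4W_o$. By (\ref{eq:opt}), the matched groups increase the charge at rate at most
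\[
v^*\,h(W_c+4W_o)\le\frac{W_c+4W_o+P^*}{1+\eps}.
\]

\smallskip
Let $D$ be the sum, over all groups $g$, of $h(\hat w_g)$ times the work done on $g$ during $[t_1,t_2]$. Adding up the changes of $\Phi$, we find
\begin{equation}\label{eq:sum}
F_c\le4R+4U+D+\frac{F_c+4F_o+E^*}{1+\eps}.
\end{equation}
To bound $D$, consider the groups that receive work during $[t_1,t_2]$. If the window of $g$ begins by time $t_1$, then $g$ contributes at most $4r_g(t_1)\pi_g(t_1)$, by (\ref{eq:price}) and (\ref{eq:four}). Otherwise $I_g\subseteq(t_1,t_2]$. In that case an unmatched group contributes at most $4\sigma_g\pi_g(u_g)$, and a matched group for page $p$ contributes at most $\sigma_gh(\hat w_g)\le\int_{I_g}v^*_p\,h(4W_o)\dd t$. The windows of a page are disjoint, so (\ref{eq:opt}) gives
\[
D\le4R+4U+4F_o+E^* .
\]
Substitute this into (\ref{eq:sum}), use $\frac{\eps}{1+\eps}\ge\frac\eps2$, and add $\frac\eps2F_o\le F_o$. We get
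\[
\tfrac\eps2\Delta\le8R+8U+9F_o+2E^* .
\]
By Claim~\ref{clm:gate}, $9F_o\le\frac\eps4(R+\Delta+E^*)+36F^*$. Therefore $\frac\eps4\Delta\le9R+8U+3E^*+36F^*$, which proves the lemma.
\end{proof}

\subsection{Completing the Proof}\label{sec:sweep}

It is enough to look at one short part of one sweep, in which $\theta$ is of order $\eps$. The next proof shows that this part alone forces $\opt$ to have a large cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that there is at least one request. Let $B$ be the power of two, with an integer exponent, such that $2B\le F<4B$. With $C$ from Lemma~\ref{lem:backlog}, put
\[
K=432\,(7C+5),\qquad j=\log_2\frac K\eps,\qquad\theta_j=\theta_02^{-j},\qquad\gamma=\frac{B}{j^22^j}.
\]
We will show that $G^*>\theta_j\gamma$. This proves the theorem, since then
\[
G\le2F<8B\le\frac{8j^24^j}{\theta_0}\,G^*=O\Big(\frac1{\eps^2}\log^2\frac2\eps\Big)\,G^* .
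\]
Suppose instead that $G^*\le\theta_j\gamma$. Choose times $t_1<t_2$ with $F(t_1)=2^{1/j}B$ and $F(t_2)=2^{1/(j-1)}B$. Since $j\ge3$, we have $F(t_2)\le2B$, and
\begin{equation}\label{eq:chunk}
F(t_2)-F(t_1)\ge\frac{B}{2j^2},\qquad\frac1j\le d(t)\le\frac1{j-1}\quad\text{for }t\in[t_1,t_2].
\end{equation}

First we show that $R(t)\le7C\gamma$ for every $t\le t_2$. Let $t_0$ be the latest of the times $u_g\le t$, over unmatched groups with $\theta(u_g)<\theta_j$. Then $\ell(t_0)>j$, so the third rule gives $R(t_0)\le F(t_0)/(j^22^j)\le2\gamma$. If there is no such group, take $t_0\le t$ before the first arrival, so that $R(t_0)=0$. In both cases every group counted in $U(t_0,t)$ has $\theta(u_g)\ge\theta_j$. By Lemma~\ref{lem:unmatched}, $U(t_0,t)\le4F^*/\theta_j\le4\gamma$. Lemma~\ref{lem:backlog} now gives $R(t)\le C(2\gamma+4\gamma+\gamma)=7C\gamma$.

Next we locate $\theta$ on $[t_1,t_2]$. Since $d(t)\ge1/j$, we have $\ell(t)\le j$, and so $\theta(t)\ge\theta_j$. By Lemma~\ref{lem:unmatched}, $U(t_1,t_2)\le4\gamma$. On the other hand, the number $\ell=j-\log_2(7C)$ lies in $[0,j-1]$. It satisfies $\ell\,d(t)\le1$ and
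\[
\ell^22^\ell R(t)\le\frac{j^22^j}{7C}\cdot7C\gamma=B\le F(t).
\]
Hence $\ell(t)\ge j-\log_2(7C)$, and $\theta(t)\le7C\,2^{-j}=7C\eps/K\le\eps/144$.

Lemma~\ref{lem:drain} therefore applies to $[t_1,t_2]$. With (\ref{eq:chunk}) it gives
\[
\frac{\eps B}{2j^2}\le144\,(7C+5)\,\gamma=\frac K3\cdot\frac{\eps B}{Kj^2}=\frac{\eps B}{3j^2},
\]
a contradiction.
\end{proof}

Corollary~\ref{cor:slot} is derived in Appendix~\ref{sec:slot}.

\section{Conclusion}

A deterministic broadcast scheduler that knows the page sizes does not need to know its speed advantage in order to be scalable, with or without energy in the objective. We have not tried to optimize the constants.

If $\eps$ is known, one can hold $\theta$ at $\eps/144$, and Lemmas~\ref{lem:unmatched} and~\ref{lem:drain} then give the ratio $O(1/\eps^2)$. In our analysis, not knowing $\eps$ thus costs a factor $O(\log^2(2/\eps))$. We do not know whether a deterministic algorithm must lose an unbounded factor here. Another question is whether the backlog lemma has an analogue for the $\ell_k$-norms of flow time, where the scalable broadcast algorithm of \cite{EIM11} also depends on $\eps$.

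\appendix

\section{Unit Sized Pages without Preemption}\label{sec:slot}

Here we prove Corollary~\ref{cor:slot}. Scale time so that the slots of the algorithm are $[i,i+1)$ for integers $i$. The page sent in this slot satisfies, at time $i+1$, all requests for it that arrived by time $i$. The adversary has speed $1/(1+\eps)$.

Simulate the algorithm of Theorem~\ref{thm:main} at fixed unit speed. Regard each group $g$ as a unit job of weight $\hat w_g$, released at time $\lceil c_g\rceil$. In each slot, take a heaviest released job that has not yet been taken, and broadcast its page. This rule is online and deterministic, and it does not involve $\eps$.

Among all assignments of these jobs to slots that respect the release times, the rule minimizes the weighted sum of completion times. Indeed, consider the first slot in which an optimal assignment differs from it. Moving the rule's job into that slot, and exchanging it with the job there if there is one, preserves feasibility and does not increase the cost.

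Let $f_g$ be the time at which the simulation finishes $g$. Delay the simulated schedule by one time unit. Job $g$ is then processed only in slots that begin at or after $\lceil c_g\rceil$ and end by $f_g+2$. The amounts processed in the slots form a fractional assignment of jobs to slots. If assigning $g$ to a slot costs $\hat w_g$ times the end of the slot, this fractional assignment costs at most $\sum_g\hat w_g(f_g+2)$. The bipartite matching polytope is integral, so some integral assignment costs no more.

The slotted algorithm therefore has total flow time at most that of the simulation plus twice the number of requests. Every request has flow time at least $1$ in $\opt$, so the additional term is at most $2F^*$. The corollary follows from Theorem~\ref{thm:main}.

\end{document}
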